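# Boltzmann machines with heavy-tailed symmetric weights: the limits of self-averaging and an exactly solvable regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agliari, Barra and Tirozzi proved that the free energy of a restricted Boltzmann machine with Boolean weights is self-averaging, and argued that its slow noise is universal. We study how far these statements extend to other i.i.d. symmetric weights. The visible units are Ising, the hidden units are Gaussian, the layers have proportional sizes, and self-interactions are removed.

For any law of infinite variance and any normalization keeping the energy extensive, we prove that self-averaging holds if and only if no single hidden unit carries a macroscopic energy. An example shows that no moment condition weaker than finite variance suffices.

Next, for regularly varying tails of index $\gamma\in(1,2)$, we solve the suitably normalized machine at every load and positive temperature. The quenched free energy tends to $\mathbb E\log2\cosh(\beta\zeta)$, with $\zeta$ a $\gamma$-stable variable. Yet the free energy self-averages if and only if the $\gamma$-th moment of the weights is *infinite*.

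Finally, these machines are replica symmetric at all positive temperatures and have no ergodic phase. The same holds for an explicit law in the domain of attraction of the Gaussian.

## I. Introduction: self-averaging beyond Boolean and Gaussian weights

A restricted Boltzmann machine (RBM) couples a visible layer to a hidden one through a matrix of weights. If the hidden units are Gaussian, integrating them out gives a Hopfield network whose patterns are the columns of that matrix. The statistical mechanics of these systems relies on self-averaging, which lets the quenched free energy describe a typical sample.

Agliari, Barra and Tirozzi [1, Theorem 1] prove self-averaging for Boolean weights, following work on the Hopfield model [2,3]. They also argue, from symmetry and unit variance, that Boolean and Gaussian weights produce the same slow noise [1, Proposition 4], with an ergodic phase for $\beta(1+\sqrt\alpha)<1$ (see also [4]). Zhao [5] proved concentration for symmetric weights with enough moments, in a restricted range of parameters. For Boolean and Gaussian weights, the limit of the free energy has recently been shown to exist [6] and has been identified [7,8].

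All these results concern finite variance. The closest work on infinite variance treats the Lévy spin glass, whose couplings are independent. For power-law tails of index in $(1,2)$, Jagannath and Lopatto [9] proved that its free energy converges and self-averages. Chen, Kim and Sen [10] studied its high-temperature phase, as well as indices below one. Hebbian couplings are dependent, and we will see that this changes the answers. We are not aware of earlier rigorous results on the free energy of RBMs with weights of infinite variance. We consider two settings.

- *RBMs with arbitrary symmetric weights.* We give a necessary and sufficient condition for self-averaging under any extensive normalization (Theorem 1). It implies that the second moment is the exact boundary among moment conditions (Theorem 2).

- *RBMs with regularly varying weights of index $\gamma\in(1,2)$.* We compute the free energy (Theorem 3) and the overlap (Theorem 4). The tails $x^{-\gamma}$ and $x^{-\gamma}(\log x)^{-2}$ give the same quenched free energy. The first gives a self-averaging machine, while the second, lighter one gives a random limit.

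*Summary of the paper:* Section II describes the mechanism informally. Sections III and IV treat the two settings, Section V deals with the overlap and the noise, and Section VI concludes. The longer proofs are in the Appendices.

## II. A quick overview of the mechanism

A product of two heavy-tailed weights is typically large because one factor is much larger than the other. That factor also multiplies every other entry of its pattern. The strong Hebbian couplings therefore form stars, whose centres are a vanishing fraction of the neurons.

Freezing the centres costs a negligible entropy and leaves the other neurons in independent random fields. If many centres contribute comparable amounts, the law of the field is deterministic. If the few largest weights keep a finite share, this law depends on the sample, and so does the free energy.

## III. Restricted Boltzmann machines with arbitrary symmetric weights

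### A. Preliminary definitions

Throughout, the weights $\xi_i^\mu$ ($i\le N$, $\mu\le P$) are i.i.d. copies of a symmetric variable $\xi$ that is not almost surely zero. We assume $P/N\to\alpha\in(0,\infty)$ and $\beta>0$. Primes on $\xi$ denote independent copies, $|\cdot|$ is the Euclidean norm, and constants $c,C>0$ do not depend on $N$.

**Definition 1.** Given a normalization $b=b_N>0$, the RBM has Hamiltonian $-b^{-1/2}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu$, with $\sigma_i=\pm1$ and $z_\mu\sim\mathcal N(0,\beta^{-1})$. We set
$$
U_\mu(\sigma)=\sum_{i<j}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,\qquad U=\sum_\mu U_\mu=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad A_N=\frac1N\log\sum_\sigma e^{\beta U(\sigma)/b}.
$$

In [1], $b_N=N$. The free energy $A_N$ is obtained by integrating out $z$ and dropping the self-interaction $\beta\sum_{i,\mu}(\xi_i^\mu)^2/(2Nb)$. This term does not affect the Gibbs measure. It is constant for Boolean weights, whereas in Theorem 3 it would diverge and hide everything else.

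Write $\|F\|_\infty=\max_\sigma|F(\sigma)|$. Adding $F$ to $U$ changes $A_N$ by at most $\beta\|F\|_\infty/(Nb)$, and
$$
A_N\ge\beta\max_\sigma U(\sigma)/(Nb).\tag{1}
$$

**Definition 2.** The normalization is *extensive* if $\|U\|_\infty/(Nb_N)$ is tight. The machine is *self-averaging* if $A_N-c_N\to0$ in probability for some constants $c_N$. The *energy of hidden unit $\mu$* is
$$
W_\mu=\|U_\mu\|_\infty=\sum_{i<j}|\xi_i^\mu\xi_j^\mu|.
$$

Since $\max U\ge|J_{12}|$, the variance of $A_N$ is infinite whenever that of $\xi$ is. This is why we use convergence in probability in place of the mean-square formulation of [1].

### B. Preliminary results

We use four standard tools.

**(a)** *Symmetrization and contraction* [11, Lemma 6.3 and Theorem 4.12]. For i.i.d. centered random functions $Y_j(t)$, a 1-Lipschitz $f$ and $p\in\{1,2\}$,
$$
\mathbb E\sup_t\Big|\sum_j\big[f(Y_j(t))-\mathbb Ef(Y_j(t))\big]\Big|^p\le C\,\mathbb E\sup_t\Big|\sum_jY_j(t)\Big|^p.
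$$
For $p=1$ the same bound holds for $f(Y_j(t),Y_j(t'))$, with $f$ 1-Lipschitz on $\mathbb R^2$ and the supremum taken over pairs [12].

**(b)** *Hoffmann-Jørgensen's inequality* [11, Proposition 6.8]. Let $Y$ be a sum of independent symmetric vectors of norm at most $\varepsilon$. If $\mathbb P(\|Y\|>t)\le1/24$, then $\mathbb E\|Y\|\le6(\varepsilon+t)$.

**(c)** *Montgomery-Smith's inequality* [13]. Partial sums of i.i.d. vectors in a normed space satisfy $\mathbb P(\|S_j\|>t)\le3\,\mathbb P(\|S_k\|>t/10)$ for $j\le k$.

**(d)** *The convex Poincaré inequality* [14, Theorem 3.17]. A smooth, separately convex function $F$ of independent variables in $[-t,t]$ satisfies $\operatorname{Var}F\le4t^2\,\mathbb E|\nabla F|^2$.

For an $N\times P$ matrix $M$ with rows $M_i$, put
$$
\|M\|=\max_\sigma|M^{\mathsf T}\sigma|=\sup_{|z|\le1}\sum_i|M_i\cdot z|.
$$
Averaging over $\sigma$ gives $\sum_i|M_i|^2\le\|M\|^2$.

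**Lemma 1.** *If $M$ has i.i.d. symmetric entries of variance $v$, then $\mathbb E\|M\|^2\le CN^2v$, where $C$ depends only on an upper bound for $P/N$.*

**Proof.** Apply (a) to $Y_i(z)=M_i\cdot z$ and $f(x)=|x|$. For $|z|\le 1$ we have $\mathbb E|M_i\cdot z|\le\sqrt v$, while $\mathbb E|\sum_iM_i|^2=NPv$. ∎

**Lemma 2.** *Let $Q(\sigma)=\sum_{i<j}Q_{ij}\sigma_i\sigma_j$, where $(Q_{ij})$ is symmetric with zero diagonal and has rows $Q_i$. Then $\sum_i|Q_i|\le4\sqrt2\,\|Q\|_\infty$. Moreover, every extensive normalization satisfies $\liminf b_N/N>0$, and $b_N/N\to\infty$ if $\mathbb E\xi^2=\infty$.*

**Proof.** The first claim is Littlewood's mixed-norm inequality. As $Q$ is affine in each coordinate, $|Q|\le\|Q\|_\infty$ on $[-1,1]^N$. Hence
$$
\sum_{i,j}Q_{ij}\sigma_i\tau_j=2Q\big(\tfrac{\sigma+\tau}2\big)-2Q\big(\tfrac{\sigma-\tau}2\big)\le4\|Q\|_\infty.
$$
Maximize over $\sigma$, average over $\tau$, and use Khintchine's inequality.

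Suppose that $\mathbb P(|J_{12}|\ge D\sqrt P)\ge3/4$ for large $N$. With probability at least $1/2$, at least half of the couplings are this large, and then $\|U\|_\infty\ge cDN^2$. Tightness gives $b_N\ge c'DN$, with $c'$ independent of $D$.

For finite variance, the central limit theorem provides some such $D>0$. For infinite variance every $D$ works. Indeed, condition on the summands of $J_{12}$ of modulus above $t$. The others obey the central limit theorem with variance asymptotic to $P\,\mathbb E[(\xi\xi')^2;|\xi\xi'|\le t]$, an arbitrarily large multiple of $P$. ∎

### C. Main results

**Theorem 1.** *Let $b_N$ be extensive.*

*(i) If $\mathbb E\xi^2<\infty$, the machine is self-averaging.*

*(ii) If $\mathbb E\xi^2=\infty$, it is self-averaging if and only if*
$$
N\,\mathbb P(W_1>\varepsilon Nb_N)\to0\quad\text{for every }\varepsilon>0.\tag{2}
$$

*Moreover, let $\mathbb E\xi^2=\infty$. Along any sequence of volumes on which $b_N$ is extensive and the quantity in (2) is bounded away from zero for some $\varepsilon$,*
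$$
\liminf\mathbb P\big(\max_\sigma U\ge DNb_N\big)>0\quad\text{for every }D.\tag{3}
$$

The proof is in Appendix A. Part (i) is a routine truncation, included for completeness. Condition (2) says that $\max_\mu W_\mu/(Nb_N)\to0$ in probability. It fails for Boolean weights with $b_N=N$, so the two cases must be separated.

The next result shows that (i) cannot be improved by any moment condition, however the machine is normalized. The excluded value $\log2$ is the free energy of non-interacting spins.

**Theorem 2.** *Let $g\ge1$ be any function with $g(x)\to\infty$ as $x\to\infty$. There are a symmetric law with $\mathbb E[\xi^2/g(|\xi|)]<\infty$ and volumes $N_k\to\infty$ with the following property. For all $\alpha,\beta$ and every normalization, no subsequence of $A_{N_k}$ converges in probability to a constant in $(\log2,\infty)$.*

**Proof.** Put $v_0=1$, $v_k=v_{k-1}+v_{k-1}^2$ and $x_k=N_kv_{k-1}$. Choose the integers $N_k$ so that
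$$
N_{k+1}\ge N_k^2,\qquad N_k\ge2^kv_{k-1},\qquad g(x_k)\ge2^kv_{k-1}^2.
$$
Let $|\xi|=x_k$ with probability $N_k^{-2}$ for $k\ge1$, and $|\xi|=1$ otherwise. Then $\mathbb E[\xi^2/g(|\xi|)]\le2$, $\mathbb E|\xi|\le2$ and $\mathbb E\xi^2=\infty$. Also $\mathbb E[\xi^2;|\xi|<x_k]\le v_{k-1}$.

Take $N=N_k$. With probability tending to one, no weight exceeds $x_k$ in modulus and no pattern has two entries of modulus $x_k$. By Lemma 1, pairs of smaller entries contribute to $\|U\|_\infty$ a term of mean at most $CN^2v_{k-1}=CNx_k$. Pairs formed by an entry of modulus $x_k$ and a smaller one contribute a term of mean at most $2Px_k$. So $x_k$ is an extensive normalization along $(N_k)$.

A pattern contains an entry of modulus $x_k$ with probability asymptotic to $1/N$, and its energy is then at least $(N-1)x_k$. Thus (3) holds with $x_k$ in place of $b_N$.

Now take any normalization and any subsequence. If $x_k/b_{N_k}\to0$ along it, then $A_{N_k}\to\log2$. Otherwise this ratio is bounded below along a further subsequence, and (1) and (3) exclude convergence to a finite constant. ∎

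## IV. Restricted Boltzmann machines with regularly varying weights

### A. Preliminary definitions

Write
$$
T(x)=\mathbb P(|\xi|>x),\qquad T_2(x)=\mathbb P(|\xi\xi'|>x),\qquad\psi(t)=1-\mathbb E\cos(t\xi\xi').
$$
Assume that $T(sx)/T(x)\to s^{-\gamma}$ as $x\to\infty$ for every $s>0$, with $1<\gamma<2$. Then $T_2$ is regularly varying with the same index [15]. By [16, Theorem 8.1.10], as $t\downarrow0$,
$$
\psi(t)\sim c_\gamma T_2(1/t),\qquad c_\gamma=\int_0^\infty(1-\cos x)\,\gamma x^{-\gamma-1}dx.
$$

**Definition 3.** We choose $b_N\to\infty$ such that
$$
NP\,\psi(1/b_N)\to2,\tag{4}
$$
and set $\lambda_N=NP\,T(b_N)$ and $m=\mathbb E|\xi|^\gamma\in(0,\infty]$.

For $T(x)=x^{-\gamma}$, this gives $b_N\sim(c_\gamma NP\log N)^{1/\gamma}$. The sequence $\lambda_N$ is always bounded, because $T_2\ge T(1)\,T$.

**Definition 4.** Let $\zeta$ have characteristic function $e^{-|t|^\gamma}$, and let $\Gamma=(\Gamma_k)$ be the points of a unit-rate Poisson process on $(0,\infty)$. Set $h_0=\zeta$. If $m<\infty$ and $0<\lambda\le1/(c_\gamma m)$, set
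$$
h_\lambda=\sum_{k\ge1}(\lambda/\Gamma_k)^{1/\gamma}\xi'_k+(1-c_\gamma m\lambda)^{1/\gamma}\zeta,
$$
with all ingredients independent. The sum is a LePage series and converges almost surely [17, Section 1.4].

### B. Preliminary results

Define $a=a_N$ by $N\,\mathbb E\min(\xi^2/a^2,|\xi|/a)=1$. This is Klass's scale for a sum of $N$ weights [18].

**Lemma 3.** *We have $a_N^2=o(b_N)$.*

**Proof.** Karamata's theorem gives $T(a)\asymp1/N$. For fixed $D$ and $n$,
$$
T_2(Da^2)\ge\sum_{k=1}^n\mathbb P(2^ka<|\xi|\le2^{k+1}a)\,T(D2^{-k}a)\sim n(1-2^{-\gamma})D^{-\gamma}T(a)^2.
$$
Thus $N^2T_2(Da^2)\to\infty$, while $N^2T_2(b_N)$ is bounded. So $b_N>Da^2$ eventually. ∎

Choose $K=K_N\to\infty$ so slowly that $u=Ka$ satisfies $u^2=o(b)$. Split each weight as $\xi=S+L$, where $L=\xi\mathbf 1_{\{|\xi|>u\}}$, and use the same letters for the corresponding matrices. By the definition of $a$,
$$
N\,\mathbb ES^2\le Ka^2,\qquad N\,\mathbb E|L|\le a,\qquad NT(u)\le1/K.\tag{5}
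$$

Let $w_\mu=\max_i|L_i^\mu|$ and $\mathcal M=\{\mu:w_\mu>0\}$. Let $I$ be the set of nonzero rows of $L$. By (5), $\mathbb Ew_\mu\le a$, and both $\mathcal M$ and $I$ have mean size at most $P/K=o(N)$.

For $\mu\in\mathcal M$, let $i(\mu)$ be the first index attaining $w_\mu$, and put $\tau_\mu(\sigma)=\operatorname{sign}(\xi^\mu_{i(\mu)})\,\sigma_{i(\mu)}$. We use two modified weight matrices:

- $R$ is obtained by setting the entries $(i(\mu),\mu)$, $\mu\in\mathcal M$, to zero.
- $\eta$ is obtained by replacing each entry of modulus above $u$ with an independent copy of $\xi$ conditioned on $|\xi|\le u$. Its entries are i.i.d., symmetric and independent of $L$. The same resampling is used in [9].

For $\tau\in\{\pm1\}^{\mathcal M}$, define the fields
$$
h_j(\tau)=\frac1b\sum_{\mu\in\mathcal M}\tau_\mu w_\mu\eta_j^\mu,\qquad h(\tau)=\frac1b\sum_{\mu\in\mathcal M}\tau_\mu w_\mu\xi'_\mu.
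$$
We write $\mathbb E'$ and $\mathbb P'$ for averages over the fresh variables $\xi'_\mu$. Under $\mathbb P'$, every $h(\tau)$ has the law of $h=b^{-1}\sum_\mu w_\mu\xi'_\mu$.

**Proposition 1.** *We have $\mathbb E\|R\|^2\le CNu^2$ and*
$$
\mathbb E\max_\sigma\Big|\frac{U(\sigma)}b-\sum_j\sigma_jh_j(\tau(\sigma))\Big|=o(N).\tag{6}
$$
*Moreover, for every Lipschitz $f:\mathbb R^2\to\mathbb R$,*
$$
\mathbb E\max_{\tau,\tau'}\Big|\frac1N\sum_jf\big(h_j(\tau),h_j(\tau')\big)-\mathbb E'f\big(h(\tau),h(\tau')\big)\Big|\to0.\tag{7}
$$

**Proof.** Let $\Lambda=\sum_\mu\sum_{i\ne j}|L_i^\mu L_j^\mu|$, so that $\mathbb E\Lambda\le Pa^2$. Since $(L_j^\mu)^2\le w_\mu|L_j^\mu|$,
$$
\|R-S\|^2\le\sum_{\mu\in\mathcal M}\Big(\sum_{j\ne i(\mu)}|L_j^\mu|\Big)^2\le\Lambda.
$$
Lemma 1 and (5) give the bound on $R$.

Expanding the squares gives the exact identity
$$
U(\sigma)=\sum_{\mu\in\mathcal M}w_\mu\tau_\mu(\sigma)\sum_jR_j^\mu\sigma_j+\frac12\Big(|R^{\mathsf T}\sigma|^2-\sum_j|R_j|^2\Big).
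$$
The second term has modulus at most $\|R\|^2/2$. The matrices $R$ and $\eta$ differ only where $L\ne0$, and there $|\eta|\le u<|L|$. Replacing $R$ by $\eta$ in the first term therefore costs at most $2\Lambda+u\sum_\mu w_\mu$. Both errors have mean $O(Nu^2)=o(Nb)$, which proves (6).

Given $L$, the random functions $h_j(\cdot)$ are i.i.d. and centered. By (a), the expected uniform distance between the empirical average in (7) and its conditional mean is at most
$$
\frac C{Nb}\sum_\mu\mathbb Ew_\mu\;\mathbb E\Big|\sum_j\eta_j^\mu\Big|\le\frac{C\sqrt K\,a^2}b\to0.
$$
Finally, an entry of $\eta$ can be coupled to $\xi'$ at mean distance at most $2\mathbb E|L|\le2a/N$. So the conditional mean differs from $\mathbb E'f$ by at most $Ca\sum_\mu w_\mu/(Nb)$, whose expectation is $O(a^2/b)$. ∎

### C. Main results

**Theorem 3.** *Let $T$ be regularly varying of index $-\gamma$, with $1<\gamma<2$, and let $b_N$ satisfy (4). For all $\alpha,\beta>0$:*

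*(i) The quenched free energy converges:*
$$
\lim_{N\to\infty}\mathbb EA_N=\mathbb E\log2\cosh(\beta\zeta).
$$

*(ii) If $\mathbb E|\xi|^\gamma=\infty$, then $\lambda_N\to0$ and $A_N$ converges to this constant in $L^1$.*

*(iii) If $\mathbb E|\xi|^\gamma<\infty$, the machine is not self-averaging. More precisely, $0<\limsup\lambda_N\le1/(c_\gamma m)$. Along any subsequence with $\lambda_N\to\lambda>0$, $A_N$ converges in law to the non-degenerate variable*
$$
\mathbb E\big[\log2\cosh(\beta h_\lambda)\,\big|\,\Gamma\big].
$$

The proof is in Appendix B.

**Remark 1.** The normalization is essentially forced. If $b_N/\tilde b_N\to\theta\in(0,\infty)$, using $\tilde b_N$ replaces $\beta$ by $\theta\beta$. Since $A_N$ is nondecreasing in $\beta$, the case $\theta=0$ gives the limit $\log2$, and $\theta=\infty$ gives divergence.

**Remark 2.** For $T(x)\sim x^{-\gamma}(\log x)^{-2}$, no subsequence is needed. Dominated convergence in the identity
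$$
T_2(x)=2\,\mathbb E\big[T(x/|\xi|);|\xi|\le\sqrt x\big]+T(\sqrt x)^2
$$
gives $T_2\sim2mT$. Hence $\lambda_N\to1/(c_\gamma m)$.

## V. The overlap and the noise

Let $\Omega$ be the product Gibbs state, let $\langle\cdot\rangle=\mathbb E\,\Omega(\cdot)$, and let $q_{12}=N^{-1}\sum_i\sigma_i^1\sigma_i^2$. In [1], replica symmetry is an assumption. Here it can be proved for the visible overlap, sample by sample and up to the global spin flip.

**Theorem 4.** *Under the assumptions of Theorem 3, put $q_N=\mathbb E'\tanh^2(\beta h)$, a function of the weights only. For all $\alpha,\beta>0$,*
$$
\big\langle\,\big||q_{12}|-q_N\big|\,\big\rangle\to0.
$$
*Along any subsequence with $\lambda_N\to\lambda$, the variable $q_N$ converges in law to $\mathbb E[\tanh^2(\beta h_\lambda)\mid\Gamma]$, which is almost surely positive. In particular, there is no ergodic phase, that is, no phase with vanishing overlap.*

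The proof is in Appendix C. One might expect the slow noise to be universal at least when the weights are attracted to the Gaussian law. This is false too.

**Corollary 1.** *Let $T(x)=x^{-2}e^{\sqrt{\log x}}$ for large $x$, and let $b_N$ satisfy (4). This law is in the domain of attraction of the Gaussian. For all $\alpha,\beta>0$, with $\zeta\sim\mathcal N(0,2)$,*
$$
A_N\to\mathbb E\log2\cosh(\beta\zeta)\ \text{ in }L^1,\qquad\big\langle\,\big||q_{12}|-\mathbb E\tanh^2(\beta\zeta)\big|\,\big\rangle\to0.
$$

**Proof.** When $\lambda=0$, the proofs of Proposition 1 and Theorems 3 and 4 use only the following facts: $\xi$ is integrable, $\psi$ is regularly varying at zero with index $\gamma\in(1,2]$, $a^2=o(b)$, and $NP\,T(xb)\to0$ for each $x>0$. Integrability is clear. We check the others with $\gamma=2$.

Let $V(x)$ and $V_2(x)$ be the second moments of $\xi$ and $\xi\xi'$ truncated at $x$. The function $V(x)\sim4\sqrt{\log x}\,e^{\sqrt{\log x}}$ is slowly varying, so $\xi$ is attracted to the Gaussian and $a^2\asymp NV(a)$. By [15], $T_2$ is regularly varying of index $-2$. Hence $V_2$ is slowly varying, $\psi(1/x)\sim V_2(x)/(2x^2)$, and $T(x)\le CT_2(x)=o(\psi(1/x))$. This gives $NP\,T(xb)\to0$.

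With $s=\log a$, restrict one factor to the values $|\xi|=ae^r$, $0\le r\le s^{3/4}$. Then
$$
V_2(a^2)\ge c\int_0^{s^{3/4}}\sqrt s\;e^{\sqrt{s-r}+\sqrt{s+r}}\,dr\ge c\,s^{5/4}e^{2\sqrt s}\ge c\,s^{1/4}V(a)^2.
$$
Thus $NP\,\psi(1/a^2)\to\infty$. By (4) and regular variation, $a^2=o(b)$. ∎

## VI. Conclusions

For symmetric i.i.d. weights, the self-averaging of [1] extends to finite variance and to no weaker moment condition. Beyond that boundary, under an extensive normalization, it is decided by the largest energy of a single hidden unit.

For regularly varying tails of index in $(1,2)$, the machine reduces to independent spins in a random field. Its quenched free energy depends on the law only through the index. Whether that value describes a typical sample depends on the finer question of whether $\mathbb E|\xi|^\gamma$ diverges.

We have not computed the free energy for $\gamma\le1$, and at $\gamma=2$ we solved only one example. Theorem 1 applies in both cases.

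## Appendix A. Proof of Theorem 1

*i. Finite variance.* By Lemma 2, $b\ge cN$. Split the weights as $S+L$ at a fixed level $t$. Replacing them by $S$ changes $U$ by at most $\|S\|\|L\|+\|L\|^2/2$. By Lemma 1, the mean change in $A_N$ tends to zero as $t\to\infty$, uniformly in $N$.

The truncated free energy is separately convex in the weights. Its derivative in $S_i^\mu$ is
$$
\frac\beta{Nb}\Big[\Omega\big(\sigma_i(S^{\mathsf T}\sigma)_\mu\big)-S_i^\mu\Big].
$$
Its squared gradient is therefore at most $CN\|S\|^2/(Nb)^2$. By (d) and Lemma 1, its variance is $O(1/N)$ for fixed $t$. This proves (i).

*ii. Condition (2) is sufficient.* Choose $\varepsilon=\varepsilon_N\to0$ with $N\,\mathbb P(W_1>\varepsilon Nb)\to0$, and set
$$
Y_\mu=\frac{U_\mu}{Nb}\mathbf 1_{\{W_\mu\le\varepsilon Nb\}},\qquad Y=\sum_\mu Y_\mu,\qquad F=\frac1N\log\sum_\sigma e^{\beta NY(\sigma)}.
$$
With probability tending to one, $Y=U/(Nb)$ and $F=A_N$. The $Y_\mu$ are i.i.d. with norm at most $\varepsilon$. They are centered, because the truncation ignores the signs of the weights. Since $\|Y\|_\infty$ is tight, (b) applies to the difference of two independent copies of $Y$. Jensen's inequality then gives $\mathbb E\|Y\|_\infty\le C$.

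We first show that $v=\sum_\mu\mathbb EY_\mu(\sigma)^2$ tends to zero. Let $Q_1$ be the first row of the coupling matrix of $Y$, and put $r=\mathbb E|Q_1|$ and $s^2=\mathbb E|Q_1|^2$. Orthogonality gives $v=Ns^2/2$ for every $\sigma$, and Lemma 2 gives $r\le C/N$.

The row $Q_1$ is a sum of independent symmetric vectors of length at most $\varepsilon$, so $\mathbb E|Q_1|^4\le3s^4+\varepsilon^2s^2$. Hölder's inequality $s^6\le r^2\,\mathbb E|Q_1|^4$ then yields $s^2\le3r^2+r\varepsilon$. Hence $v\le C(N^{-1}+\varepsilon)$.

We now follow the usual variance bound for suprema of empirical processes [14, Chapter 11]. By convexity, replacing $Y_\mu$ with an independent copy $Y'_\mu$ lowers $F$ by at most $\beta\,\Omega(Y_\mu-Y'_\mu)$, where $\Omega$ is here the Gibbs state of $Y$. The Efron–Stein inequality gives
$$
\operatorname{Var}F\le\beta^2\Big(v+\mathbb E\max_\sigma\sum_\mu Y_\mu(\sigma)^2\Big)\le\beta^2\big(2v+C\varepsilon\,\mathbb E\|Y\|_\infty\big)\to0.
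$$
The second inequality is (a), since $x^2$ is $2\varepsilon$-Lipschitz on $[-\varepsilon,\varepsilon]$.

*iii. Isolating energetic patterns.* It remains to prove (3). This also gives the necessity of (2): the sequence $A_N$ is tight, so self-averaging would force $c_N$ to be bounded, contradicting (1) and (3).

Along the given sequence, $\mathbb P(W_1>\varepsilon Nb)\ge\delta/P$ for fixed $\varepsilon,\delta>0$. Mark the patterns with $W_\mu>\varepsilon Nb$ by independent thinning, so that each pattern is marked with probability exactly $\delta/P$. The event $\mathcal E_k$ that exactly $k$ patterns are marked has probability tending to $e^{-\delta}\delta^k/k!$.

Given $\mathcal E_k$, we have $U=U^*+U^0$ with independent terms. Here $U^*$ comes from $k$ independent patterns conditioned on $W_\mu>\varepsilon Nb$, and $U^0$ comes from $P-k$ i.i.d. unmarked patterns.

Conditioning on $\mathcal E_0$ shows that the sum of $P$ unmarked terms, divided by $Nb$, is tight. By (c), there is $D_0$ independent of $k$ such that, for each $k$ and large $N$,
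$$
\mathbb P\big(\|U^0\|_\infty\le D_0Nb\big)\ge1/2.
$$
It therefore suffices to prove that, for fixed $k$,
$$
\liminf\mathbb P\big(\max_\sigma U^*\ge\varepsilon\sqrt k\,Nb/3\big)\ge1/8.\tag{8}
$$

*iv. Energetic patterns add up.* By Lemma 2 we can choose $t=t_N\to\infty$ with $t^2=o(b/N)$. For $\mu\le k$, let $B_\mu=\{i:|\xi_i^\mu|>t\}$. Put $\kappa=\mathbb P(|\xi|>t)+N^{-1/4}\to0$. The conditioning event has probability at least $\delta/P$, so Hoeffding's inequality shows that all $|B_\mu|\le\kappa N$ with probability tending to one.

Condition on the ordered moduli of each pattern. The positions are then independent uniform permutations, and the signs are independent and uniform. Put $B=\bigcup_\mu B_\mu$ and $D_\mu=B_\mu\setminus\bigcup_{\nu\ne\mu}B_\nu$, and define
$$
r_\mu=\sum_{i\in D_\mu}|\xi_i^\mu|,\qquad W'_\mu=\sum_{\substack{i<j\\ i,j\in D_\mu}}|\xi_i^\mu\xi_j^\mu|,\qquad W''_\mu=r_\mu\sum_{j\notin B}|\xi_j^\mu|.
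$$
The remainder $e_\mu=W_\mu-W'_\mu-W''_\mu$ comes from pairs lying outside $B$ and from pairs meeting $\bigcup_{\nu\ne\mu}B_\nu$. Its conditional mean is at most $t^2N^2+2k\kappa W_\mu=o(W_\mu)$. So, with probability tending to one, the positions satisfy $e_\mu=o(W_\mu)$ for all $\mu\le k$. Fix such positions.

Choose $\sigma_i=\operatorname{sign}\xi_i^\mu$ on $D_\mu$ and $\sigma_j=\operatorname{sign}\sum_\mu r_\mu\xi_j^\mu$ outside $B$. Set all remaining spins to one. Then
$$
U^*(\sigma)\ge\sum_\mu W'_\mu+G-\sum_\mu e_\mu,\qquad G=\sum_{j\notin B}\Big|\sum_\mu r_\mu\xi_j^\mu\Big|.
$$
By Minkowski's inequality,
$$
G_0:=\sum_{j\notin B}\Big(\sum_\mu r_\mu^2(\xi_j^\mu)^2\Big)^{1/2}\ge\Big(\sum_\mu (W''_\mu)^2\Big)^{1/2}.
$$
Averaging over the signs, Khintchine's inequality gives $\mathbb EG\ge G_0/\sqrt2$, while $\mathbb EG^2\le G_0^2$. By Paley–Zygmund, $G\ge G_0/(2\sqrt2)$ with probability at least $1/8$. On that event, for large $N$,
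$$
U^*(\sigma)\ge\Big(\frac1{2\sqrt2}-o(1)\Big)\Big(\sum_\mu W_\mu^2\Big)^{1/2}\ge\frac{\varepsilon\sqrt k\,Nb}3.
$$
This proves (8). ∎

## Appendix B. Proof of Theorem 3

*i. The averaged law of the field.* Fix $t$ and put $\Delta(x)=1-\cos(tx/b)$. Then $\mathbb Ee^{ith}=(1-\chi(t))^P$, where $\chi(t)=\mathbb E\Delta(w_1\xi')$.

On $(u,\infty)$, the density of the law of $w_1$ with respect to that of $|\xi|$ lies between $N(1-T(u))^{N-1}$ and $N$. By (5), $\chi(t)=(1+o(1))\,N\,\mathbb E\Delta(L\xi')$. Splitting $\xi'=S'+L'$ as well,
$$
\psi(t/b)=2\,\mathbb E\Delta(L\xi')+\mathbb E\Delta(SS')-\mathbb E\Delta(LL').
$$
Multiplied by $NP$, the last two terms are at most $Ct^2K^2a^4/b^2$ and $C|t|a^2/b$ in modulus. Both tend to zero. By (4) and regular variation,
$$
P\chi(t)\to|t|^\gamma.\tag{9}
$$
Thus $h$ converges in law to $\zeta$.

Take $1<p<p'<\gamma$. Potter's bounds [16, Theorem 1.5.6] give, for $|t|\le1$ and large $N$,
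$$
1-\mathbb Ee^{ith}\le NP\,\psi(t/b)\le C|t|^{p'}.
$$
Since $\mathbb E|h|^p$ is a constant multiple of $\int_0^\infty(1-\mathbb Ee^{ith})\,t^{-1-p}dt$, we obtain
$$
\mathbb E|h|^p\le C.\tag{10}
$$

*ii. The free energy.* Let $f(x)=\log2\cosh(\beta x)$ and
$$
\tilde Z=\sum_\sigma\exp\Big(\beta\sum_j\sigma_jh_j(\tau(\sigma))\Big).
$$
Summing over $\tau$ and $\sigma$ separately gives
$$
\log\tilde Z\le|\mathcal M|\log2+\max_\tau\sum_jf(h_j(\tau)).
$$
For a lower bound, keep only the configurations equal to $1$ on $I$. They share a vector $\tau^0$ that depends only on $L$. Hence
$$
\log\tilde Z\ge\sum_jf(h_j(\tau^0))-\sum_{j\in I}\big(\log2+2\beta|h_j(\tau^0)|\big).
$$
As $\eta$ is independent of $L$, the last sum has mean at most $C\,\mathbb E[|I|(1+\mathbb E'|h|)]+o(N)$. This is $o(N)$ by (10), since $|I|/N$ is bounded and tends to zero in probability. Together with (6) and (7), these bounds give
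$$
\mathbb E\big|A_N-\mathbb E'f(h)\big|\to0.\tag{11}
$$
Statement (i) follows from (9)–(11).

*iii. The law of the field in a given sample.* Let $\rho_N$ be the law of $h$ under $\mathbb P'$, and let $\varphi$ be the characteristic function of $\xi$. Then $\hat\rho_N(t)=\prod_\mu\varphi(tw_\mu/b)$.

Take a subsequence with $\lambda_N\to\lambda$. For $x>0$ we have $P\,\mathbb P(w_1>xb)\to\lambda x^{-\gamma}$. On every interval $(\delta,\infty)$, the points $w_\mu/b$ therefore converge in law to the Poisson process with points $y_k=(\lambda/\Gamma_k)^{1/\gamma}$. This process is empty if $\lambda=0$.

Put $d_\mu=(1-\varphi(tw_\mu/b))\mathbf 1_{\{w_\mu\le\delta b\}}$. These are i.i.d. variables in $[0,\omega_\delta]$, where $\omega_\delta=\sup_{|s|\le\delta|t|}(1-\varphi(s))$ tends to zero with $\delta$. By (9),
$$
\mathbb E\sum_\mu d_\mu\to|t|^\gamma-\lambda\int_\delta^\infty(1-\varphi(tx))\,\gamma x^{-\gamma-1}dx,\qquad\operatorname{Var}\sum_\mu d_\mu\le C\omega_\delta.
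$$
As $\delta\downarrow0$, the integral increases to $c_\gamma m|t|^\gamma$. The limiting mean is nonnegative. Hence $\lambda=0$ if $m=\infty$, and $c_\gamma m\lambda\le1$ otherwise.

For small $\delta$,
$$
\hat\rho_N(t)=\exp\Big(-(1+O(\omega_\delta))\sum_\mu d_\mu\Big)\prod_{w_\mu>\delta b}\varphi(tw_\mu/b).
$$
Let $N\to\infty$ and then $\delta\to0$. Jointly for finitely many $t$, this converges in law to
$$
e^{-(1-c_\gamma m\lambda)|t|^\gamma}\prod_k\varphi(ty_k),
$$
which is read as $e^{-|t|^\gamma}$ if $\lambda=0$. This is the characteristic function of the conditional law $\rho$ of $h_\lambda$ given $\Gamma$.

By (10) the random measures $\rho_N$ are tight, so $\rho_N\to\rho$ in law. Again by (10), $\int f\,d\rho_N\to\int f\,d\rho$ in law, and this sequence is uniformly integrable.

If $m=\infty$, every subsequential limit has $\lambda=0$, and (11) proves (ii). If $\lambda>0$, Jensen's inequality gives $\int f\,d\rho\ge\beta y_1\mathbb E|\xi|$. The limit is then almost surely finite but unbounded, hence non-degenerate.

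*iv. A finite $\gamma$-th moment forces $\limsup\lambda_N>0$.* We have $\lambda_N\sim2T(b_N)/(c_\gamma T_2(b_N))$. The ratio $T/T_2$ is slowly varying, and $b_{N+1}/b_N\to1$. So it suffices to show that $\liminf_{x\to\infty}T_2(x)/T(x)<\infty$. This is a weak form of the results on lower limits of convolution tails in [19], whose test-function method we borrow.

Let $\bar\xi=\max(|\xi|,1)$ and $\bar m=\mathbb E\bar\xi^\gamma<\infty$. For $\varepsilon>0$ we have $\mathbb E\bar\xi^{\gamma+\varepsilon}=\infty$. Hence there is a real $n\ge1$ for which the increasing function
$$
\Phi(x)=x^\gamma\big(\min(x^\varepsilon,n)-1\big),\qquad x\ge1,
$$
satisfies $\mathbb E\Phi(\bar\xi)=1$. The function $x^\gamma+\Phi(x)$ is submultiplicative on $[1,\infty)$, so $\mathbb E\Phi(\bar\xi\bar\xi')\le2\bar m+1$.

If $T_2\ge DT$ on $[x_0,\infty)$ for some $x_0\ge1$, then
$$
2\bar m+1\ge\int_{x_0}^\infty T_2\,d\Phi\ge D\big(1-\Phi(x_0)\big).
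$$
As $\varepsilon\to0$ we have $\Phi(x_0)\to0$. Thus $D\le2\bar m+1$, which completes (iii). ∎

## Appendix C. Proof of Theorem 4

The limit of $q_N$ follows from $\rho_N\to\rho$. It is positive because $\rho\ne\delta_0$ almost surely. We prove the concentration of $|q_{12}|$ in four steps.

*i. Local fields.* Let $\ell_j(\sigma)=b^{-1}\sum_{i\ne j}J_{ij}\sigma_i$. For $j\notin I$,
$$
b\,\big[\ell_j(\sigma)-h_j(\tau(\sigma))\big]=R_j\cdot R^{\mathsf T}\sigma-\sigma_j|R_j|^2.
$$
The moduli of the right-hand sides sum to at most $2\|R\|^2$. Hence
$$
\mathbb E\max_\sigma\frac1N\sum_j\min\big(|\ell_j(\sigma)-h_j(\tau(\sigma))|,1\big)\to0.\tag{12}
$$
Put $y(x)=1/\cosh(\beta x)$. By (7), (12) and exchangeability of the neurons, $\langle y(\ell_N)\rangle\to\mathbb Ey(\zeta)$.

*ii. A cavity identity.* Let $\Omega_0$ be the Gibbs state without neuron $N$. Apply the construction of Section IV B to the first $N-1$ rows, with the same $u$ and $b$, and mark the resulting objects by tildes. Then
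$$
b\,\ell_N(\sigma)=\sum_\mu\tilde\tau_\mu(\sigma)\tilde w_\mu\xi_N^\mu+\xi_N\cdot\tilde R^{\mathsf T}\sigma.
$$
For fixed $\sigma$, the mean modulus of the last term over the row $\xi_N$ is at most
$$
\big(\sqrt{\mathbb ES^2}+\sqrt P\,\mathbb E|L|\big)\|\tilde R\|,
$$
whose expectation is $O(u^2)=o(b)$. The conditional law of the first term does not depend on $\sigma$. Since $\Omega_0$ is independent of $\xi_N$, the computation (9) gives $\mathbb E\,\Omega_0(y(\ell_N))\to\mathbb Ey(\zeta)$.

Abbreviate $y=y(\ell_N)$. For a function $F$ of the first $N-1$ spins, $\Omega(F)=\Omega_0(F/y)/\Omega_0(1/y)$. Thus
$$
\Omega(y)=\frac1{\Omega_0(1/y)}\le\Omega_0(y),\qquad\Omega(y^2)=\Omega_0(y)\,\Omega(y).
$$
It follows that $\Omega(y^2)-\Omega(y)^2\le\Omega_0(y)-\Omega(y)$, and the expectation of the right side tends to zero.

For two replicas, write $\tau^1=\tau(\sigma^1)$ and $\tau^2=\tau(\sigma^2)$. Exchangeability, (12) and (7) now give
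$$
\Big\langle\mathbb E'\big[y(h(\tau^1))-y(h(\tau^2))\big]^2\Big\rangle\to0.\tag{13}
$$

*iii. The two fields agree up to a global sign.* Write $h(\tau^1)=V_++V_-$ and $h(\tau^2)=V_+-V_-$, where $V_\pm$ collects the indices with $\tau^1_\mu=\pm\tau^2_\mu$. These sets of indices are disjoint, so $V_+$ and $V_-$ are independent under $\mathbb P'$.

The fields are tight, and $y$ is continuous and strictly decreasing on $[0,\infty)$. So (13) implies that
$$
\big||h(\tau^1)|-|h(\tau^2)|\big|=2\min(|V_+|,|V_-|)\to0
$$
in probability. By independence, for every $\delta>0$,
$$
\big\langle\mathbb P'(|V_+|>\delta)\,\mathbb P'(|V_-|>\delta)\big\rangle\to0.
$$
The smaller of the two factors therefore tends to zero in mean.

Let $\bar q=\mathbb E'[\tanh(\beta h(\tau^1))\tanh(\beta h(\tau^2))]$. Since $|\bar q\mp q_N|\le2\beta\delta+2\,\mathbb P'(|V_\mp|>\delta)$, we conclude that $\langle||\bar q|-q_N|\rangle\to0$.

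*iv. From fields to spins.* Let $\pi_\tau$ be the product measure with means $\tanh(\beta h_j(\tau))$. By (6), (7) and (11), with probability tending to one, the Gibbs weight of every $\sigma$ is at most $e^{o(N)}\pi_{\tau(\sigma)}(\sigma)$. Apply Hoeffding's inequality under each $\pi_\tau\otimes\pi_{\tau'}$ and sum over the pairs $(\tau,\tau')$. The event
$$
\Big|q_{12}-\frac1N\sum_j\tanh(\beta h_j(\tau^1))\tanh(\beta h_j(\tau^2))\Big|>\delta
$$
then has Gibbs probability at most $2\cdot4^{|\mathcal M|}e^{o(N)-N\delta^2/2}$. This tends to zero in probability, because $\mathbb E|\mathcal M|=o(N)$. A last use of (7) gives $\langle|q_{12}-\bar q|\rangle\to0$. ∎
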